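# WEAK SHARP MINIMA OF CONVEX PROGRAMS COST ASYMPTOTICALLY ONE MEMBERSHIP QUERY PER BIT

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear function is to be minimized over a convex body $S\subset\mathbf R^n$ that lies between two given balls and is otherwise known only through membership queries. Suppose that the solution set $\bar S$ is a set of weak sharp minima with a given modulus, and let $S_\varepsilon$ be the set of feasible $\varepsilon$-optimal points. For every $\theta\in(0,1]$, a randomized algorithm is shown to find a point of $S_\varepsilon$ with an expected number of queries at most $(1+\theta)\log_2(\operatorname{vol}S/\operatorname{vol}S_\varepsilon)$ plus a term independent of $\varepsilon$. That term is polynomial in $n$, $1/\theta$, and the logarithm of a condition number. As $\varepsilon\to0$, the cost is $(n-\dim\bar S+o(1))\log_2(1/\varepsilon)$. This is optimal for every such body, even among algorithms that know the body up to a translation. Under growth of any fixed order greater than one, the worst-case coefficient of $\log_2(1/\varepsilon)$ is instead at least of order $n^2/\log n$.

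**Key words.** weak sharp minima, membership oracle, derivative-free optimization, oracle complexity

**AMS subject classifications.** 90C25, 90C56, 90C60

## 1. Introduction.

Let $S\subset\mathbf R^n$ be compact and convex, let $\|c\|\le1$, and consider the problem

$$\underset{x\in S}{\text{minimize}}\quad\langle c,x\rangle,\tag{1}$$

with optimal value $v$ and solution set $\bar S$. In the terminology of Burke and Ferris [3], $\bar S$ is a set of *weak sharp minima* with modulus $\alpha\in(0,1]$ if

$$\operatorname{gap}(x):=\langle c,x\rangle-v\ \ge\ \alpha\operatorname{dist}(x\mid\bar S)\quad\text{for all }x\in S.\tag{2}$$

Every solvable linear program has this property [11]. Burke and Ferris showed that weak sharpness causes several algorithms to terminate finitely. Those algorithms project onto $S$ or solve subproblems over $S$ exactly. We ask what (2) is worth when the only available operation is the *query* "is $x\in S$?"

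An algorithm is given $c$, $\alpha$, and $p_0,r,R$ such that

$$B(p_0,r)\subset S\subset B(p_0,R).\tag{3}$$

It must return a point of $S_\varepsilon:=\{x\in S:\operatorname{gap}(x)\le\varepsilon\}$. Only queries are counted. We put

$$\kappa:=\frac{2R}{\alpha r},\qquad I(S,\varepsilon):=\log_2\frac{\operatorname{vol}S}{\operatorname{vol}S_\varepsilon}.$$

A random feasible point is $\varepsilon$-optimal with probability $2^{-I(S,\varepsilon)}$, so $I(S,\varepsilon)$ measures the number of bits in the answer. Our main result is that, under (2) and (3),

$$(1+\theta)\,I(S,\varepsilon)+\operatorname{poly}(n,\log\kappa,1/\theta)$$

queries suffice in expectation. Thus, apart from a cost that does not depend on the accuracy, almost every query yields a full bit of the solution, as in bisection on an interval. Neither smoothness, polyhedrality, nor uniqueness of the solution is assumed. The polynomial has high degree, and the first term dominates only at very high accuracy.

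Without (2), polynomially many queries suffice [7]. Lee, Sidford, and Vempala [9] reduced their number to $n^2$ times a power of $\log(nR/(r\varepsilon))$, and Protasov [13] minimized a convex function with $O(n^2\log n\log(1/\varepsilon))$ function values. Nearly quadratic lower bounds were recently proved for function values by Kerger [8] and by Zhang et al. [19], and for membership queries by Vempala [17].

Under weak sharpness, subgradient methods converge linearly at a rate governed by the modulus [12], [18]. Restarting a two-point method such as [16] uses $O(n\alpha^{-2}\log(1/\varepsilon))$ values of a 1-Lipschitz function. Charisopoulos and Davis [4] obtain superlinear convergence from subgradients, the optimal value, and a semismoothness hypothesis. In our bound each answer is a single bit, and neither the factor $n^2$ nor the conditioning appears in the leading term.

Section 2 shows that the level sets of (1) are either wide enough for a variable to be eliminated or small enough to bound a monotone volume ratio. In the second case they are nearly homothetic at all but a few scales. This use of a monotone quantity is familiar from geometric analysis [5]. In §3 we use near homothety to run $n$ bisections at once, and we prove the main theorem. Section 4 treats the dimension of the solution set, nonlinear objectives, and finite termination. Section 5 shows that the leading term is optimal and that (2) cannot be relaxed to growth of higher order.

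We write $\|\cdot\|$ for the Euclidean norm, $B(p,r)$ for the closed ball, $\mathbf B:=B(0,1)$, and $e_1,\dots,e_n$ for the coordinate vectors. The symbol $\log$ denotes the logarithm to base 2. Volume is taken in the dimension of the problem at hand, and a point has volume 1 in dimension 0. The *gauge* of a convex body $K$ with $0\in\operatorname{int}K$ is $\gamma(x):=\inf\{s>0:x\in sK\}$. It is 1-Lipschitz if $\mathbf B\subset K$. Throughout, $\rho:=2n^2$.

## 2. Level set geometry.

Conditions (2) and (3) are in force in §§2 and 3. For $z\in\bar S$ and $0<s\le1$, convexity gives

$$z+s(S_t-z)\subset S_{st}.\tag{4}$$

Hence the function

$$\Phi(t):=\ln\left(t^{-n}\operatorname{vol}S_t\right)$$

is nonincreasing. Since $S_{2R}=S$, it also follows that, for $t\le2R$, the set $S_t$ contains a ball of radius $rt/(2R)$ and

$$I(S,t)\le n\log(2R/t).\tag{5}$$

When $\Phi$ is nearly constant on an interval, the corresponding rescaled level sets are nested and have nearly equal volumes. Our first lemma describes a random boundary point of such a set. It barely moves, the boundary is almost flat near it, and its normal is well spread. Part (b) is a variant of estimates in [2], [9].

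LEMMA 2.1. *Let $K\subset K'$ be convex bodies with gauges $\gamma,\gamma'$, such that $\mathbf B\subset K\subset\rho\mathbf B$ and $\operatorname{vol}K'\le(1+\tau)\operatorname{vol}K$, where $\tau\le1$. Let $\varphi$ be affine and nonnegative on $K$, with $\max_K\varphi=1$. For $\eta>0$ define*

$$D(y):=\sum_{j=1}^n\left[\gamma(y+\eta e_j)+\gamma(y-\eta e_j)-2\gamma(y)\right].$$

*Let $x$ be uniform in $K$, and put $u:=x/\gamma(x)$ and $g:=\nabla\gamma(u)$, which exists almost surely. Then*

(a) $\mathbf E[1-\gamma'(u)]\le\tau$;

(b) $\mathbf E\,D(u)\le n^2\eta^2$;

(c) $\mathbf E\left[\varphi(u)\,|\langle g,e\rangle|\right]\ge1/(4n^2\rho)$ *for every unit vector $e$*;

(d) $K'\subset16n\rho\,\mathbf B$.

*Proof.* (a) We have $0<\gamma'(u)\le1$. Integration in polar coordinates gives

$$\operatorname{vol}K'/\operatorname{vol}K=\mathbf E\,\gamma'(u)^{-n}\ge\mathbf E[2-\gamma'(u)].$$

(b) The function $s\mapsto\gamma(x+se_j)+\gamma(x-se_j)-2\gamma(x)$ is convex and vanishes at 0. Since $\gamma$ is homogeneous and $\gamma(x)\le1$, this gives $D(u)\le D(x)$.

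For a convex 1-Lipschitz function $h$ on $\mathbf R$,

$$\int_{\mathbf R}[h(s+\eta)+h(s-\eta)-2h(s)]\,ds=\eta^2[h'(+\infty)-h'(-\infty)]\le2\eta^2.$$

The projection of $K$ along $e_j$ has measure at most half the surface area of $K$. That area is at most $n\operatorname{vol}K$, because $\mathbf B\subset K$. Integrating along lines parallel to $e_j$ shows that the $j$th term of $D(x)$ has expectation at most $n\eta^2$.

(c) Let $\nu$ be the outer unit normal of $K$. The law of $u$ has density $\langle\nu,u\rangle/(n\operatorname{vol}K)$ with respect to surface measure, and $g=\nu/\langle\nu,u\rangle$. By the divergence theorem,

$$n\,\mathbf E[\psi(u)\langle g,e\rangle]=\mathbf E\langle\nabla\psi(x),e\rangle$$

for smooth $\psi$. Take $\psi(y):=\varphi(y)\langle e,y-\mathbf Ex\rangle$. Since $\nabla\varphi$ is constant, the right side equals $\mathbf E\varphi(x)$. For $0\le s\le1$, the set $K\cap\{\varphi\ge s\}$ contains a copy of $K$ scaled by $1-s$, so $\mathbf E\varphi(x)\ge1/(n+1)$. The claim follows from $|\psi(u)|\le2\rho\varphi(u)$.

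(d) For $y\in K'$, the five sets $(1-\frac1{2n})K+\frac j{8n}y$, $j=0,\dots,4$, lie in $K'$. Each has volume at least $\frac12\operatorname{vol}K$. If $\|y\|>16n\rho$ they are disjoint, which contradicts $\tau\le1$. □

LEMMA 2.2. *In the setting of Lemma* 2.1, *suppose that $D(u)\le\beta$ and $\gamma'(u)\ge1-\beta$. Let $\gamma''$ be the gauge of any convex body between $K$ and $K'$. Then, for $\|h\|_1\le\eta$,*

$$0\le\gamma(u+h)-1-\langle g,h\rangle\le\beta,\qquad|\gamma''(u+h)-1-\langle g,h\rangle|\le3\beta.$$

*Proof.* The function $h\mapsto\gamma(u+h)-1-\langle g,h\rangle$ is convex and nonnegative, and its values at the points $\pm\eta e_j$ sum to $D(u)$. This proves the first assertion. The second follows from $\gamma'\le\gamma''\le\gamma$ and

$$\gamma''(u+h)\ge2\gamma''(u)-\gamma''(u-h)\ge2(1-\beta)-(1-\langle g,h\rangle+\beta).\qquad\square$$

If $\bar S$ contains more than one point, then $\Phi(t)$ is unbounded as $t\downarrow0$. Weak sharpness allows us to detect this and pass to a hyperplane. Put $M:=16n\rho R/r$.

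DEFINITION 2.3. Let $0<t\le2R$. A point $p$ is a *$t$-center* if $\operatorname{gap}(p)\le t$ and $B(p,t/M)\subset S$. Its *window* is

$$K:=\{x\in S:\langle c,x\rangle\le\langle c,p\rangle+t,\ \|x-p\|\le\lambda\},\qquad\lambda:=40\rho t/\alpha.$$

A *rounding* is an ellipsoid $E=o+A\mathbf B$ with $E\subset K\subset o+\rho A\mathbf B$. It is *narrow* if its longest semiaxis $\sigma$ is less than $16t/\alpha$, and *wide* otherwise.

Note that $p_0$ is a $2R$-center and that $B(p,t/M)\subset K\subset B(p,\lambda)$. The distance estimates in the next proof use the segment argument of Robinson [15].

LEMMA 2.4. *Let $p$ be a $t$-center with window $K$ and rounding $E$.*

(a) *If $E$ is narrow, then $K=S_{t'}$ for some $t'\in[t,2t]$, $\operatorname{diam}K<\lambda$, and every semiaxis of $E$ is at least $8nt/M$.*

(b) *If $E$ is wide, let $S'$ be the section of $K$ by the hyperplane through $o$ perpendicular to a longest axis of $E$. Minimizing $\langle c,\cdot\rangle$ over $S'$ is a problem in dimension $n-1$ with optimal value $v$. It satisfies* (2) *and* (3) *with*

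$$p_0'=o,\qquad r'=t/(M\rho),\qquad R'=2\lambda,\qquad\alpha'=\alpha/(20\rho).\tag{6}$$

*If, moreover, $\varepsilon\le t$ and $\operatorname{diam}S_\varepsilon\le W\lambda$ with $W\ge1$, then*

$$n\log(2R/t)+I(S',\varepsilon)\le I(S,\varepsilon)+n\log(480n\rho^2W\kappa).\tag{7}$$

*Proof.* If $K$ contains a ball of radius $r_1$, then every semiaxis of $E$ is at least $r_1/\rho$. We use this in both parts.

(a) Here $\operatorname{diam}K\le2\rho\sigma<\lambda$, so $K$ does not meet the boundary of $B(p,\lambda)$. By convexity the ball constraint is redundant, and $K=S_{t'}$ with $t'=\operatorname{gap}(p)+t$. This set contains a ball of radius $rt/(2R)=8n\rho t/M$.

(b) The values of $r'$ and $R'$ follow from $B(p,t/M)\subset K\subset B(p,\lambda)$. By (2), there is a $z\in\bar S$ with $\|z-p\|\le\lambda/2$. Put $\bar K:=\bar S\cap B(p,\lambda)$.

Given $x\in K$, let $y$ be its nearest point in $\bar S$, and let $d:=\|x-y\|$. The point

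$$y+\frac d{d+\lambda/2}(z-y)$$

lies in $\bar K$ and is within $3d$ of $y$. Therefore

$$\operatorname{dist}(x\mid\bar K)\le4\operatorname{gap}(x)/\alpha\le8t/\alpha\le\sigma/2.\tag{8}$$

Let $e$ be the unit direction of the chosen axis, and put $h(x):=\langle e,x-o\rangle$. Applying (8) to $o\pm\sigma e$ gives points $z^\pm\in\bar K$ with $\pm h(z^\pm)\ge\sigma/2$. In particular $S'$ meets $\bar S$.

Now let $x\in S'$, and let $y$ be its nearest point in $\bar K$, at distance $d$. Then $|h(y)|\le d$. Move from $y$ toward whichever of $z^\pm$ lies on the other side of the hyperplane. We reach $S'\cap\bar S$ after a distance of at most $(2d/\sigma)\operatorname{diam}K\le4\rho d$. With (8), this gives the modulus $\alpha'$.

It remains to prove (7). The homothety about $z$ with ratio $1/(2W)$ maps $S_\varepsilon$ into $K\cap S_\varepsilon$. Since $|h|\le\rho\sigma$ on $K$, each section of $K\cap S_\varepsilon$ parallel to $S'$ is mapped into $S'_\varepsilon$ by a homothety about $z^+$ or $z^-$ with ratio at least $1/(3\rho)$. Hence

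$$\operatorname{vol}S_\varepsilon\le(6\rho W)^n\,2\lambda\operatorname{vol}S'_\varepsilon.$$

Combining this with $\operatorname{vol}S\ge(r/n)^n$ and $\operatorname{vol}S'\le(2\lambda)^{n-1}$ gives

$$I(S,\varepsilon)-I(S',\varepsilon)\ge n\log\frac r{12n\rho W\lambda},$$

which is (7). □

## 3. Locating weak sharp minima by bisection.

The algorithm has a slow step that always works and a fast step that works when $\Phi$ is nearly constant. Both use the following known results. Parts (a) and (b) are in [7, Chap. 4]; exact feasibility in (a) is obtained by moving slightly toward $p$. For part (c), see [6], [10].

PROPOSITION 3.1. *Let $K\subset\mathbf R^n$ be a convex body given by membership queries, with known balls $B(p,r_1)\subset K\subset B(p,R_1)$, and let $0<\delta<1$.*

(a) *A point of $K$ minimizing $\langle c,\cdot\rangle$ to within $\delta R_1$ can be found deterministically with $\operatorname{poly}(n,\log(R_1/r_1),\log(1/\delta))$ queries.*

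(b) *An ellipsoid with $o+A\mathbf B\subset K\subset o+\rho A\mathbf B$ can be found deterministically with $\operatorname{poly}(n,\log(R_1/r_1))$ queries.*

(c) *A random point whose law is within total variation distance $\delta$ of the uniform law on $K$ can be drawn with $\operatorname{poly}(n,R_1/r_1,1/\delta)$ queries.*

### 3.1. Halving and testing.

LEMMA 3.2. *Each of the following can be done deterministically with $\operatorname{poly}(n,\log\kappa)$ queries.*

(a) *Given a $t$-center, compute a rounding and, if it is narrow, a $(t/2)$-center.*

(b) *Given any point $p$ and $0<t\le2R$, accept or reject $p$ so that every accepted point is a $t$-center, and $p$ is accepted whenever $\operatorname{gap}(p)\le t/2$ and $B(p,nt/M)\subset S$.*

*Proof.* (a) Apply Proposition 3.1(b) to the window. In the narrow case, compute $y\in K$ with $\operatorname{gap}(y)\le t/4$. By Lemma 2.4(a), $y+(o-y)/8$ is a $(t/2)$-center.

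(b) Reject unless all $2n$ points $p\pm(nt/M)e_j$ lie in $S$. If they do, then $B(p,t/M)\subset S$. Compute a point $y$ that minimizes the objective over $S\cap B(p,2t/\alpha)$ to within $t/2$, and accept if $\langle c,p-y\rangle\le t/2$. The stated condition for acceptance is clearly sufficient.

Conversely, by (2), moving from $p$ toward its nearest solution inside this ball lowers the objective by at least $\min\{\operatorname{gap}(p),2t\}$. Acceptance forces this number to be at most $t$, so $\operatorname{gap}(p)\le t$. □

### 3.2. The jump.

We now pass from level $t$ to level $2^{-T}t$ with about $nT$ queries. First we find $n$ almost flat patches on the boundary of the window, with well-conditioned normals. If $\Phi$ is nearly constant, scaled copies of these patches persist at the smaller levels. One query at each copy then bisects one coordinate of the solution.

THEOREM 3.3. *Let $\theta,\pi\in(0,1]$. There are $\tau\in(0,1]$ and $C\ge2$, with $1/\tau$ and $C$ polynomially bounded in $n,\log\kappa,1/\theta,1/\pi$, such that the following holds for every integer $T\ge C$. Given a $t$-center with a narrow rounding, a randomized procedure makes at most*

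$$C+(1+\theta/4)nT$$

*queries, and either returns a $2^{-T}t$-center or reports failure. The probability of failure is at most $\pi$ if*

$$\Phi(2^{-T-2}t)-\Phi(2t)\le\ln(1+\tau).\tag{9}$$

*Proof.* Define, in this order,

$$\omega:=\frac1{16n^2\rho},\qquad\Gamma:=\frac{n^2}\omega,\qquad\chi:=\frac\theta{210\Gamma},\qquad m:=\left\lceil\frac1\omega\ln\frac{4(3/\omega)^n}\pi\right\rceil,$$

$$\eta:=\frac{\pi\chi}{4mn^2},\qquad\beta:=\chi\eta,\qquad\tau:=\frac{\pi\beta}{4m},\qquad\zeta:=\frac\beta{17n^2\rho},\qquad\delta:=\frac\eta{2\Gamma}.$$

None of these depends on $T$. Also put

$$q:=2^{-1/(1+\theta/4)},\qquad s_*:=2^{-T-2},\qquad J:=\lceil(1+\theta/4)(T+2)\rceil.$$

We require $C\ge\log(1/\zeta)$, so that $s_*\le\zeta$. The definitions give

$$4\beta\le\eta\le\omega,\qquad3n\chi\le\omega,\qquad2\beta\le\delta,\qquad\tfrac12+7\beta/\delta=\tfrac12+\theta/15\le q.\tag{10}$$

By Lemma 2.4(a), the window is $K=S_{t'}$ with $t\le t'\le2t$. Let $\varphi:=1-\operatorname{gap}/t'$. The function

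$$\tilde\varphi(x):=(\langle c,p\rangle+t-\langle c,x\rangle)/t=(t'/t)\varphi(x)$$

is known to the algorithm. Change coordinates affinely so that the rounding becomes $\mathbf B$. Then $\mathbf B\subset K\subset\rho\mathbf B$, and $\varphi$ is 1-Lipschitz because $0\le\varphi\le1$ on $\mathbf B$. Let $\gamma$ be the gauge of $K$. The procedure is as follows.

1. Compute $z^0\in K$ with $\operatorname{gap}(z^0)\le\zeta t$.

2. Draw $m$ independent points $x$, each within total variation distance $\pi/(4m)$ of uniform on $K$. For each, with $u:=x/\gamma(x)$, find by bisection a point $\tilde u\in K$ with $\|\tilde u-u\|_1\le\beta$. Find also numbers $\tilde\gamma_j$ within $\beta$ of $\gamma(\tilde u+\eta e_j)$, and let $\tilde g$ have components $(\tilde\gamma_j-1)/\eta$. Keep the sample if $\tilde\varphi(\tilde u)\ge2\omega$.

3. Choose $n$ kept samples, indexed by $i=1,\dots,n$, for which the matrix $G$ with rows $\tilde g_i$ has the largest absolute determinant. Report failure if no nonsingular choice exists.

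4. For $k=0,\dots,J-1$, query the $n$ points $z^k+q^k(\tilde u_i-z^0)$. Set $b_i=1$ if the $i$th point is in $S$ and $b_i=-1$ otherwise, and put
$$z^{k+1}:=z^k+\tfrac12\delta q^kG^{-1}b.$$

5. Put $p^+:=z^J-s_*z^0$. In the original coordinates, apply Lemma 3.2(b) to $p^+$ at level $t^+:=2^{-T}t$. Return $p^+$ if it is accepted, and report failure otherwise.

Step 4 uses $nJ\le(1+\theta/4)nT+4n$ queries. The other steps have a polynomial cost independent of $T$, which determines $C$. Step 5 guarantees that any returned point is a $t^+$-center. It remains to bound the probability of failure under (9).

Fix $z\in\bar S$. For $s_*\le s\le1$ define

$$K^s:=z+s^{-1}(S_{st'}-z),$$

with gauge $\gamma_s$, and put $K':=K^{s_*}$. By (4), $K\subset K^s\subset K'$. By (9) and the monotonicity of $\Phi$, $\operatorname{vol}K'\le(1+\tau)\operatorname{vol}K$. Thus Lemma 2.1 applies. Since $z^0\in z+\zeta(K^\zeta-z)$, its part (d) gives

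$$\|z^0-z\|_1\le17n^2\rho\zeta=\beta.\tag{11}$$

Outside an event of probability $\pi/4$, the samples may be coupled to agree with exactly uniform ones. By Markov's inequality and Lemma 2.1(a), (b), all of these satisfy

$$D(u)\le\beta,\qquad\gamma_{s_*}(u)\ge1-\beta,\tag{12}$$

except with probability $m(n^2\eta^2+\tau)/\beta=\pi/2$.

For a unit vector $e$, the variable $\varphi(u)|\langle g,e\rangle|$ lies in $[0,1]$ and has mean at least $4\omega$. It is therefore at least $3\omega$ with probability at least $\omega$. Take an $\omega$-net of the unit sphere with at most $(3/\omega)^n$ points. Except with probability $(3/\omega)^ne^{-\omega m}\le\pi/4$, each $e$ in the net has a sample with

$$\varphi(u)\ge3\omega,\qquad|\langle g,e\rangle|\ge3\omega.\tag{13}$$

We show that the procedure succeeds outside these exceptional events.

By (12) and Lemma 2.2, every sample has $\|\tilde g-g\|_\infty\le3\beta/\eta=3\chi$. A sample satisfying (13) is kept. Since $\|g\|\le1$, it follows from (10) that every unit vector $e$ has a kept sample with $|\langle\tilde g,e\rangle|\ge\omega$. In particular $G$ is nonsingular. By Cramer's rule, every kept $\tilde g$ is a combination of the rows of $G$ with coefficients in $[-1,1]$; that is, the rows form a barycentric spanner [1]. Hence $\omega\|h\|\le n\|Gh\|_\infty$, and

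$$\|h\|_1\le\Gamma\|Gh\|_\infty\quad\text{for all }h.\tag{14}$$

We claim that

$$\|G(z^k-z)\|_\infty\le\delta q^k,\qquad k=0,\dots,J.\tag{15}$$

For $k=0$ this follows from (10), (11), and $\|\tilde g_i\|_\infty\le2$. Suppose that it holds for some $k<J$, and put $s:=q^k\ge s_*$. The $i$th query point equals $z+s(u_i+h-z)$, where

$$h:=s^{-1}(z^k-z)+(z-z^0)+(\tilde u_i-u_i).$$

The three terms have 1-norms at most $\eta/2$, $\beta$, and $\beta$. Thus $\|h\|_1\le\eta$ and

$$\varphi(u_i+h)\ge\varphi(\tilde u_i)-\eta\ge\omega-\eta\ge0.$$

The query point therefore has objective value at most $v+st'$. It belongs to $S$ if and only if it belongs to $S_{st'}$, that is, if and only if $\gamma_s(u_i+h)\le1$.

Put $w_i:=\langle\tilde g_i,z^k-z\rangle$. Lemma 2.2 gives

$$|\gamma_s(u_i+h)-1-w_i/s|\le3\beta+2\beta+3\chi\eta/2\le7\beta.$$

So $b_i=1$ implies $w_i\in[-\delta s,7\beta s]$, and $b_i=-1$ implies $w_i\in[-7\beta s,\delta s]$. In either case, by (10),

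$$|w_i+\tfrac12\delta sb_i|\le(\tfrac12\delta+7\beta)s\le\delta qs.$$

This proves (15).

Finally, $q^J\le s_*$. By (11), (14), and (15), we have $p^+=z+s_*(h-z)$ for some $h$ with $\|h\|\le\eta\le\frac12$. Consequently

$$p^++\tfrac12s_*\mathbf B\subset z+s_*(K-z)\subset S_{s_*t'}.$$

Thus $\operatorname{gap}(p^+)\le2s_*t=t^+/2$. In the original coordinates, Lemma 2.4(a) shows that $S$ contains the ball about $p^+$ of radius $4ns_*t/M=nt^+/M$. Hence $p^+$ is accepted. □

### 3.3. The algorithm.

We can now prove the main result.

THEOREM 3.4. *There are an absolute constant $a$ and a randomized algorithm with the following property. Suppose that* (2) *and* (3) *hold. Given $c,p_0,r,R,\alpha$, an accuracy $\varepsilon>0$, and $\theta\in(0,1]$, the algorithm always returns a point of $S_\varepsilon$, and its expected number of queries is at most*

$$(1+\theta)\,I(S,\varepsilon)+\left(\frac{2n\log\kappa}\theta\right)^a.\tag{16}$$

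*Proof.* Let $P\ge1$ be a polynomial bound for the cost of Lemma 3.2(a). Take $\tau$ and $C$ from Theorem 3.3 with $\pi:=\theta/(4P)$, and put

$$T:=\lceil4(P+C)/\theta\rceil,\qquad t_j:=2R\,2^{-jT}.$$

The algorithm starts from the $t_0$-center $p_0$. Whenever it holds a $t$-center, it returns that point if $t\le\varepsilon$, and otherwise computes a rounding. If the rounding is wide, it starts afresh on the problem $S'$ of Lemma 2.4(b). A problem of dimension 0 is solved by its only point.

As long as the roundings are narrow, the work proceeds in blocks. Block $j$ attempts the jump from level $t_j$ to level $t_{j+1}$. If the jump fails, the block makes $T$ halving steps instead, with the above checks at each level. All centers are valid and passing to a section preserves $v$, so the output lies in $S_\varepsilon$.

Consider the work done in dimension $n$. Let $N$ be the number of blocks begun and $t$ the last level reached. Then

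$$NT\le\log(2R/t)+T.\tag{17}$$

Call $j$ *good* if (9) holds at level $t_j$, and *bad* otherwise. This depends only on the problem. Conditionally on the past, a good block has expected cost at most

$$P+C+(1+\theta/4)nT+\pi PT\le(1+\theta)nT.$$

A bad block costs at most $(1+\theta)nT+PT$.

We next count the bad blocks, assuming $N\ge1$. The rounding at level $t_{N-1}$ was narrow, so $\Phi(t_{N-1})\le n\ln(40\rho/\alpha)$. Also $\Phi(t_0)\ge n\ln(r/(2nR))$. Therefore

$$\Phi(t_{N-1})-\Phi(t_0)\le n\ln(40n\rho\kappa).$$

If $j$ is bad and $1\le j\le N-3$, then $\Phi(t_{j+2})-\Phi(t_{j-1})>\ln(1+\tau)\ge\tau/2$, because $T\ge2$. Each increment $\Phi(t_{i+1})-\Phi(t_i)$ occurs in at most three of these differences. Hence at most

$$N_b:=3+6n\tau^{-1}\ln(40n\rho\kappa)$$

bad blocks are begun. By (17), the expected cost in dimension $n$ is at most

$$(1+\theta)\,\mathbf E[n\log(2R/t)]+2nT+PTN_b+P.\tag{18}$$

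Suppose that this part of the work ends with a wide rounding. Either $t=2R$, or the preceding rounding was narrow and was made at a level in $(\varepsilon,2^Tt]$. In both cases $\operatorname{diam}S_\varepsilon\le2^T\lambda$, where $\lambda=40\rho t/\alpha$. So (7) holds with $W=2^T$.

If the work ends with $t\le\varepsilon$, the same diameter bound holds and gives $\operatorname{vol}S_\varepsilon\le(2^T\lambda)^n$. Then (7) holds with $I(S',\varepsilon)$ read as 0. Thus (18) is at most

$$(1+\theta)\left(I(S,\varepsilon)-\mathbf E\,I(S',\varepsilon)\right)+\operatorname{poly}(n,\log\kappa,1/\theta).$$

Apply this estimate, conditionally, to each of the at most $n$ successive problems. The terms involving $I$ telescope. By (6), each section divides the current $\alpha$ by at most $20\rho$ and multiplies the current $R/r$ by at most $1280n\rho^3/\alpha$. Every condition number that occurs therefore has logarithm $O(n\log\kappa+n^2\log(2n))$. This proves (16). □

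## 4. Some special cases.

### 4.1. The dimension of the solution set.

Nonuniqueness lowers the cost, and the algorithm need not be told the dimension of $\bar S$.

COROLLARY 4.1. *Fix a problem satisfying* (2) *and* (3), *and let $k:=\dim\bar S$. With $\theta:=(\log(1/\varepsilon))^{-1/(a+1)}$, the expected number of queries is at most*

$$(n-k)\log(1/\varepsilon)+O\left((\log(1/\varepsilon))^{a/(a+1)}\right)\quad\text{as }\varepsilon\downarrow0.$$

*Proof.* For $s:=\varepsilon/(2R)\le\frac12$,

$$(1-s)\bar S+sB(p_0,r)\subset S_\varepsilon\subset\bar S+(\varepsilon/\alpha)\mathbf B.$$

The first and last sets have volume of order $\varepsilon^{n-k}$. Hence

$$I(S,\varepsilon)=(n-k)\log(1/\varepsilon)+O(1),\tag{19}$$

and (16) applies. □

### 4.2. Nonlinear objectives.

COROLLARY 4.2. *Let $S$ satisfy* (3), *and let $f$ be convex and* 1-*Lipschitz on $S$, with $f(p_0)=0$. Suppose that its set $\bar S$ of minimizers over $S$ satisfies $f(x)-\min_Sf\ge\alpha\operatorname{dist}(x\mid\bar S)$ on $S$, for a given $\alpha\in(0,1]$. For $0<\varepsilon\le R$ and $\theta\in(0,1]$, a feasible $\varepsilon$-minimizer can be found with an expected number of at most*

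$$(1+\theta)(n+1)\log(R/\varepsilon)+\operatorname{poly}(n,\log\kappa,1/\theta)$$

*questions of the form "is $x\in S$ and $f(x)\le\xi$?" For a fixed problem, $(n+1-\dim\bar S+o(1))\log(1/\varepsilon)$ such questions suffice in expectation.*

*Proof.* Minimize $\xi$ over $\{(x,\xi):x\in S,\ f(x)\le\xi\le3R\}$. This body lies between the balls of radii $r$ and $4R$ about $(p_0,2R)$. Its solution set $\bar S\times\{\min_Sf\}$ satisfies (2) with modulus $\alpha/2$. Apply Theorem 3.4, (5), and Corollary 4.1. □

When $S$ is known, each question costs at most one function value. The leading term then improves on Protasov's bound for general convex functions by a factor of order $n\log n$.

### 4.3. Finite termination.

COROLLARY 4.3. *Suppose that* (2) *and* (3) *hold, that $R\ge1$, and that $\bar S$ is a single point of $\mathbf Z^n$. For $\theta\in(0,1]$, this point can be found exactly with $(1+\theta)n\log R+\operatorname{poly}(n,\log\kappa,1/\theta)$ queries in expectation.*

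*Proof.* Take $\varepsilon=\alpha/3$, round the output to the nearest integer point, and use (2) and (5). □

## 5. Lower bounds.

We first record the counting bound that matches Theorem 3.4. It applies to each body separately. If $\|y\|\le r/2$, then $S+y$ has the same modulus and the same value of $I$ as $S$, and it satisfies (3) with radii $r/2$ and $2R$. So one instance of our algorithm handles all these translates.

THEOREM 5.1. *Let $S$ satisfy* (3), *and let $y$ be uniform in $(r/2)\mathbf B$. Consider a randomized algorithm that knows $S$ and makes queries to $S+y$. The probability that it returns a point of $S_\varepsilon+y$ within $N$ queries is at most $2^{N-I(S,\varepsilon)}(2R/r)^n$. If it always returns such a point, its expected number of queries is at least*

$$I(S,\varepsilon)-n\log(2R/r)-2.$$

*Proof.* Fix the random choices of the algorithm. At most $2^N$ outputs can be produced within $N$ queries. Each is correct for a set of $y$ of volume at most $\operatorname{vol}S_\varepsilon$. The first assertion follows from $\operatorname{vol}((r/2)\mathbf B)\ge(r/(2R))^n\operatorname{vol}S$. The second follows by integrating this tail bound, since $\int_0^\infty2^{-s}ds<2$. □

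By (19), the coefficient $n-\dim\bar S$ in Corollary 4.1 is therefore exact.

We next show that growth of order one is essential, and that the additive term in (16) cannot be dropped. The nearly quadratic dependence on $n$ for general bodies is known [17]. The point here is that it multiplies $\log(1/\varepsilon)$ as soon as the order of growth exceeds one. We hide an average of independent vectors, as Kerger [8] does, and use partitions into product sets, as in [14].

THEOREM 5.2. *Let $n\ge4$, $r=1/4$, and $R=3n^2$. There are $c$ and $p_0$ for which the following statements hold. They concern bodies satisfying* (3), *and randomized algorithms that always return a point of $S_\varepsilon$ on the class in question.*

(a) *Let $\mu>1$ and $\varepsilon^{1-1/\mu}\le(8n^2)^{-4}$. Over the bodies with $\operatorname{dist}(x\mid\bar S)\le5n^2\operatorname{gap}(x)^{1/\mu}$ on $S$, the worst-case expected number of queries is at least*

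$$\left(1-\frac1\mu\right)\frac{n^2\log(1/\varepsilon)}{64\log n}.$$

(b) *Let $\varepsilon\le(8n^2)^{-4}$. Over the bodies satisfying* (2) *with $\alpha=\varepsilon/(4n^2)$, it is at least $n^2\log(1/\varepsilon)/(64\log n)$.*

*Proof.* Put $s:=\varepsilon^{1/\mu}$ in case (a) and $s:=1$ in case (b). Then $\delta:=\varepsilon/s\le(8n^2)^{-4}$. Let $m:=\lfloor n/2\rfloor$ and $l:=n-m$. Write points as $(x,y)\in\mathbf R^m\times\mathbf R^l$, and let $\operatorname{av}x$ be the average of the components of $x$. The objective is $-\operatorname{av}x$, and $p_0:=(-\frac12,\dots,-\frac12;0)$.

Let $w_1,\dots,w_m$ be independent and uniform in the unit ball of $\mathbf R^l$, with average $\bar w$, and define

$$K_w:=\{(x,y):-1\le x_i\le\langle w_i,y\rangle\text{ for all }i,\ \ \|y\|\le s-\operatorname{av}x\}.$$

On $K_w$ we have

$$\operatorname{av}x\le\langle\bar w,y\rangle\le\|\bar w\|(s-\operatorname{av}x).$$

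Equality holds throughout for a suitable nonnegative multiple $y$ of $\bar w$, with $x_i=\langle w_i,y\rangle$. So the maximum of $\operatorname{av}x$ on $K_w$ is $V:=s\|\bar w\|/(1+\|\bar w\|)$. Our body is

$$S:=K_w\cap\{\operatorname{av}x\le V-\varepsilon\}.$$

We check that $S$ belongs to the stated class. It contains $B(p_0,1/4)$. At a point of $K_w$, put $d:=s-\operatorname{av}x\le2$. Then $\|y\|\le d$, every $x_i\le d$, and $\operatorname{av}x\ge-d$. Thus $|x_i|\le2md$ and $\|(x,y)\|\le n^2d$, which gives (3).

A point of $S$ with gap $g$ has $g\le2$ and $d\le2s+g$. Moving it the fraction $g/(g+\varepsilon)$ of the way to a maximizer over $K_w$ brings it to $\bar S$. Its distance from $\bar S$ is therefore at most

$$\frac g{g+\varepsilon}\,n^2(3s+g)\le n^2\left(3s\min\{1,g/\varepsilon\}+g\right).$$

This is at most $5n^2g^{1/\mu}$ in case (a) and at most $4n^2g/\varepsilon$ in case (b).

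Call $(x,y)\in K_w$ *revealing* if $\operatorname{av}x\ge V-2\varepsilon$. For such a point, let $\ell$ be a line through 0 and $y$, and let $b$ be the length of the projection of $\bar w$ onto $\ell$. Then

$$V-2\varepsilon\le b\,(s-V+2\varepsilon),$$

which gives $\|\bar w\|-b\le8\delta$. Hence $\operatorname{dist}(\bar w\mid\ell)\le4\sqrt\delta$.

Once the other vectors are fixed, this confines any one $w_i$ to a tube of radius $2n\sqrt\delta$ about a line. Such a tube has probability at most

$$l(2n\sqrt\delta)^{l-1}\le(4n\sqrt\delta)^{l-1}=:\Delta.$$

Consequently, within a product set of probability $\prod_i\pi_i$, a given point is revealing on a set of probability at most

$$\Delta\min_i\prod_{j\ne i}\pi_j\le\Delta\Big(\prod_j\pi_j\Big)^{1-1/m}.\tag{20}$$

Fix the random choices of the algorithm and run it on $K_w$. With each query, record the least $i$ such that $x_i>\langle w_i,y\rangle$, or the fact that there is none. This record determines the answer. The run agrees with the run on $S$ until a point of $K_w\setminus S$ is queried. Such a point is revealing, and so is every point of $S_\varepsilon$. Thus, if the run on $S$ ends within $N$ queries, the run on $K_w$ names a revealing point after at most $N$ answers.

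There are at most $(m+1)^k$ records of length $k$. They correspond to disjoint product sets, and each determines the next point named. By (20) and Hölder's inequality, that point is revealing with probability at most $\Delta(m+1)^{k/m}$. Since $(m+1)^{1/m}\ge1+1/m$, the sum over $k\le N$ is at most

$$\Delta\,(m+1)^{1+N/m}\le\tfrac12\,\delta^{(l-1)/4}\,n^{N/m}.$$

Here we used $m+1\le n$ and $4n\sqrt\delta\le\delta^{1/4}/(2n)$. With probability at least $\frac12$, therefore, the algorithm makes more than $m(l-1)\log(1/\delta)/(4\log n)$ queries. Both assertions follow from $m(l-1)\ge n^2/8$. □

*Remarks.* 1. In part (b), $\kappa=96n^4/\varepsilon$, while $I(S,\varepsilon)\le n\log\kappa$ by (5). For large $n$ and $\kappa$, the additive term in (16) must therefore be at least of order $n^2\log\kappa/\log n$. We have not determined its true size.

2. Randomization is used only to choose the boundary patches in Theorem 3.3. We do not know whether a deterministic algorithm can attain (16).
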